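\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\EE}{\mathbb E}
\newcommand{\fp}{f^\dagger}
\newcommand{\ball}{\mathcal B_d(f^\dagger)}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{The Number of Passes for Stochastic Gradient Descent\\ in Non-Linear Inverse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many passes over the data mini-batch stochastic gradient descent (SGD) needs to reach the minimax reconstruction rate in non-linear inverse learning. For linear problems with a source condition, one pass is enough. For non-linear problems it is not, because the tangent kernel fluctuates together with the residual and the resulting drift is amplified by ill-posedness. With source exponent $r$ and effective dimension exponent $\nu$, the worst-case number of passes is $n^{p+o(1)}$. Here $p=(1-2r-\nu)_+/(2r+\nu+1)$ if range invariance is assumed at the target, and $p=(\frac12-r-\nu)_+/(2r+\nu+1)$ if it is assumed throughout a neighborhood. Constant step and batch sizes attain these exponents. No adaptive choice of step sizes, batch sizes, stopping time and averaging weights improves them. If the operator is instead linearized at a lagged average of the iterates, one pass is always enough.
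\end{abstract}

\section{Introduction}

In statistical inverse learning, an element $\fp$ of a Hilbert space has to be recovered from $n$ independent observations of
\[ Y=[A(\fp)](X)+\epsilon , \]
where the operator $A$ is known and the law of $X$ is not. The difficulty of the problem is commonly described by a source exponent $r$ and an effective dimension exponent $\nu$. For linear $A$, the minimax reconstruction error is of order $n^{-r/(2r+\nu+1)}$ \cite{BM}. For non-linear $A$, this rate was first obtained with Tikhonov regularization \cite{RBM}.

The cost of SGD is well understood in the linear case. Optimal prediction rates for multi-pass SGD are proved in \cite{LR}, and with averaging a single pass suffices for every $r\ge0$ \cite{DB,MNR}. Further passes are known to help when the regression function lies outside the hypothesis space \cite{PRB}.

For non-linear $A$, Abhishake, M\"ucke and Helin \cite{AMH} analyze gradient descent and mini-batch SGD through the tangent kernel at $\fp$. Under the range invariance condition of \cite{HNS} they obtain the above rate for $r\le1/2$. Their cheapest parameter choice takes $n^{(1-\nu)/(2r+\nu+1)}$ passes, and they point out the contrast with the single pass of \cite{MNR}. We ask whether non-linearity really forces SGD to make additional passes and, if so, how many.

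\paragraph{Our Contribution.}
The answer depends on how regularly the derivative of $A$ varies, which we measure by an order $\theta\in[0,1]$. The case $\theta=0$ is the condition of \cite{AMH}. The case $\theta=1$ arises when that condition holds at every point near $\fp$. For $0<r\le1/2$ and $0<\nu<1$ put
\begin{equation}\label{eq:exponents}
\gamma_\theta=\frac{1+2r\theta}{1+\theta},\qquad
p_\theta=\frac{(\gamma_\theta-2r-\nu)_+}{2r+\nu+1}.
\end{equation}
We prove that the worst-case number of passes is $n^{p_\theta+o(1)}$. One pass suffices if $2r+(1+\theta)\nu>1$, and polynomially many are necessary if $2r+(1+\theta)\nu<1$. The upper bound concerns the algorithm of \cite{AMH} without modification. The lower bound holds for one fixed problem and for every adaptive schedule. When $\theta=1$, the operator in that problem is a quadratic polynomial near $\fp$.

For example, if $r=\nu=1/8$, then \cite{AMH} uses $n^{7/11}$ passes. The correct exponent is $5/11$ for $\theta=0$ and $2/11$ for $\theta=1$.

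We also show that these passes can be avoided by changing the point at which $A$ is linearized. With a lagged average in place of the current iterate, one pass gives the minimax rates for all $r$, $\nu$ and $\theta$ above.

\paragraph{Organization.}
{\bf Section \ref{sec:setting}} describes the model and the algorithms. {\bf Section \ref{sec:main}} states the results, and {\bf Section \ref{sec:discussion}} relates them to earlier work. The proofs are in {\bf Appendices \ref{app:prelim}--\ref{app:prob}}.

\paragraph{Notation.}
Hilbert space norms and operator norms are written $\norm{\cdot}$, and $\norm{\cdot}_{HS}$ is the Hilbert--Schmidt norm. We use $x_+=\max\{x,0\}$ and $0^0=1$. The mean of a sequence $w$ over a finite set $I$ of indices is $\av_Iw$.

\section{Statistical Non-Linear Inverse Learning}\label{sec:setting}

\subsection{Setting}

Let $\HH_1$, $\HH_2$ and $\mathcal Y$ be real separable Hilbert spaces, where $\HH_2$ consists of functions from a Polish space $\mathcal X$ to $\mathcal Y$. Let $A:\mathcal D(A)\subset\HH_1\to\HH_2$. The sample $(x_i,y_i)_{i\le n}$ is i.i.d., and $\rho_X$ denotes the law of $x_i$.

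\begin{assumption}[Model]\label{ass:model}
We have $y_i=[A(\fp)](x_i)+\epsilon_i$, with $\EE[\epsilon_i\mid x_i]=0$ and $\norm{\epsilon_i}\le M$ almost surely.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
The space $\HH_2$ has a measurable reproducing kernel $K$. The evaluation at $x$ is denoted by $K_x^*:\HH_2\to\mathcal Y$, and $\sup_x\norm{K_x}_{HS}\le\kappa_0$.
\end{assumption}

We write $S:\HH_2\to L^2(\rho_X;\mathcal Y)$ for the inclusion and $L=S^*S$.

\subsection{Linearization and Tangent Kernel}

\begin{assumption}[Derivative]\label{ass:der}
The ball $\ball$ lies in $\mathcal D(A)$. On this ball $A$ is Fr\'echet differentiable and $\norm{A'(f)}\le\lip$.
\end{assumption}

The tangent kernel at $f$ is $K_x^*A'(f)A'(f)^*K_{x'}$. The operators associated with it at $f=\fp$ are
\[ B=SA'(\fp),\qquad T=B^*B . \]
They satisfy $\norm T\le\kappa_1^2$ with $\kappa_1=\max\{1,\kappa_0\lip\}$.

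\subsection{Stochastic Gradient Descent and Lagged Linearization}

At step $t=0,1,\dots$ we draw a batch $J_t$ of $b$ independent uniform indices from $\{1,\dots,n\}$. Given a point of linearization $g_t$, the update is
\begin{equation}\label{eq:alg}
f_{t+1}=f_t-\frac\eta b\sum_{i\in J_t}A'(g_t)^*K_{x_i}\Big(\big[A(g_t)+A'(g_t)(f_t-g_t)\big](x_i)-y_i\Big).
\end{equation}
As in \cite{AMH,MNR}, a \emph{pass} means $n$ drawn indices.

\medskip\noindent{\bf SGD.} The choice $g_t=f_t$ gives ordinary mini-batch SGD, the algorithm of \cite{AMH}.

\medskip\noindent{\bf Lagged SGD.} Divide time into the epochs $I_0=\{0\}$ and $I_k=\{2^{k-1},\dots,2^k-1\}$. Put $g_0=f_0$, and $g_t=\av_{I_{k-1}}f$ for $t\in I_k$, $k\ge1$.

\medskip
We stop at time $t_n$, and we also consider the tail average $\bar f$:
\[ s=n^{\frac1{2r+\nu+1}},\qquad t_n=\lfloor s/\eta\rfloor,\qquad \bar f=\av_{\{t:\,t_n/2<t\le t_n\}}f . \]

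\section{Main Results}\label{sec:main}

\begin{assumption}[Range invariance of order $\theta$]\label{ass:range}
For all $f,\tilde f\in\ball$ and $h\in\HH_1$,
\[ \norm{S(A'(f)-A'(\tilde f))h}\le C_R\,\Delta_\theta(f,\tilde f)\,\norm{Bh}, \]
where $\Delta_\theta(f,\tilde f)=\norm{f-\tilde f}^\theta\big(\norm{f-\fp}+\norm{\tilde f-\fp}\big)^{1-\theta}$.
\end{assumption}

The condition becomes stronger as $\theta$ grows. Define $R_f$ by $R_fBh=SA'(f)h$, extended by continuity to the closure of the range of $B$ and by the identity on its complement. Then the assumption reads
\begin{equation}\label{eq:R}
SA'(f)=R_fB,\qquad R_{\fp}=I,\qquad \norm{R_f-R_{\tilde f}}\le C_R\,\Delta_\theta(f,\tilde f).
\end{equation}
For $\theta=0$ this is equivalent to $\norm{R_f-I}\le C_R\norm{f-\fp}$, which is the condition in \cite{AMH,HNS}. The tangential cone condition, also assumed there, follows from it on a small enough ball. If the condition of \cite{AMH} holds uniformly with any point of the ball in the role of $\fp$, then we may take $\theta=1$.

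\begin{assumption}[Source condition]\label{ass:source}
For some $r\in(0,1/2]$ we have $f_0-\fp=T^rg^\circ$ with $\norm{g^\circ}\le D$.
\end{assumption}

\begin{assumption}[Effective dimension]\label{ass:dim}
For some $\nu\in(0,1)$ and all $\lambda>0$, $\mathcal N(\lambda):=\tr\big((L+\lambda)^{-1}L\big)\le C_\nu^2\lambda^{-\nu}$.
\end{assumption}

\subsection{Stochastic Gradient Descent}

Only the ratio of batch size to step size matters for the upper bound. The proof is in Appendix \ref{app:upper}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{ass:model}--\ref{ass:dim} hold, and fix $\gamma$ with $\gamma\ge2r+\nu$ and $\gamma>\gamma_\theta$. There are $D_0,C>0$, depending only on $\gamma$ and on the constants in the assumptions other than $D$, with the following property. Suppose that $D\le D_0$ and
\[ n^{-1}\le\eta\le\kappa_1^{-2},\qquad b\ge\eta\,s^\gamma . \]
Let $\delta\in(0,1)$, and let $n$ be sufficiently large, depending on $\delta$ and the same constants. Then, with probability at least $1-\delta$ over the sample and the batches, the SGD iterates $f_0,\dots,f_{t_n}$ lie in $\ball$ and
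\begin{equation}\label{eq:rates}
\norm{f_{t_n}-\fp}\le C\,n^{-\frac r{2r+\nu+1}}\log\frac6\delta,\qquad
\norm{T^u(\bar f-\fp)}\le C\,n^{-\frac{r+u}{2r+\nu+1}}\log\frac6\delta
\end{equation}
for $u\in\{0,1/2\}$.
\end{theorem}

By \eqref{eq:R}, the case $u=1/2$ also bounds the prediction error $\norm{S(A(\bar f)-A(\fp))}$.

The requirement $\gamma\ge2r+\nu$ is the one known from linear problems. The requirement $\gamma>\gamma_\theta$ has the following heuristic explanation. With $\tau=\eta/b$, the residual fluctuates by $\sqrt\tau$. At distance $s^{-r}$ from $\fp$, the operator $R_f$ responds by $\tau^{\theta/2}s^{-r(1-\theta)}$. The product of these fluctuations need not average out, and the iteration amplifies it by $\sqrt s$. The result equals $s^{-r}$ when $\tau=s^{-\gamma_\theta}$.

The next theorem, proved in Appendix \ref{app:lower}, shows that this drift occurs and that tuning cannot remove it.

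\begin{theorem}[Lower bound]\label{thm:lower}
Let $\theta\in[0,1]$, $r\in(0,1/2]$ and $\nu\in(0,1)$. There is a problem with $\mathcal Y=\mathbb R$ and $\mathcal D(A)=\HH_1$, and for every $D>0$ there is an initial value $f_0$, such that Assumptions \ref{ass:model}--\ref{ass:dim} hold and the following is true.

Let $p\in[0,1)$, $N=n^{1+p}$ and $\varepsilon>0$. Run SGD with step sizes $\eta_t\in(0,1]$ and batch sizes $b_t\ge1$ that are arbitrary measurable functions of the sample and of the earlier batches. If $n$ exceeds a threshold that does not depend on the schedule, then with probability at least $1-1/n$,
\[ \norm{f-\fp}\ge N^{-\frac r{1+\gamma_\theta}-\varepsilon}\qquad\text{for all } f\in\operatorname{conv}\Big\{f_t:\ \sum_{j<t}b_j\le N\Big\}. \]
\end{theorem}

The convex hull accounts for every stopping rule and every weighted average, including those chosen with knowledge of $\fp$.

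\begin{corollary}[Number of passes]\label{cor:passes}
Consider the problems satisfying Assumptions \ref{ass:model}--\ref{ass:dim} with $D$ sufficiently small.
\begin{enumerate}
\item[(a)] If $2r+(1+\theta)\nu>1$, then SGD attains \eqref{eq:rates} in one pass.
\item[(b)] For every $p>p_\theta$, SGD attains \eqref{eq:rates} in at most $n^p$ passes.
\item[(c)] If $2r+(1+\theta)\nu<1$, then $p_\theta>0$. There is a problem on which, for each $p<p_\theta$, SGD with at most $n^p$ passes misses the reconstruction rate in \eqref{eq:rates} by a positive power of $n$, whatever the schedule.
\end{enumerate}
\end{corollary}

\begin{proof}
The choice $b=1$, $\eta=s^{-\gamma}$ is admissible for $\gamma\le2r+\nu+1$ and makes at most $s^{\gamma-2r-\nu}$ passes. The hypothesis in (a) means $2r+\nu>\gamma_\theta$, so we may take $\gamma=2r+\nu$. For (b), take $\gamma$ slightly above $\max\{2r+\nu,\gamma_\theta\}$. In (c) we have $p_\theta<1$ and $(1+p)/(1+\gamma_\theta)<1/(2r+\nu+1)$, so Theorem \ref{thm:lower} applies with small $\varepsilon$.
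\end{proof}

\subsection{Lagged Linearization}

The drift needs a tangent kernel that moves with the gradient noise. Lagged SGD keeps the kernel fixed during each epoch.

\begin{theorem}[One pass]\label{thm:lagged}
Let Assumptions \ref{ass:model}--\ref{ass:dim} hold with $\theta=0$. For lagged SGD, the conclusion of Theorem \ref{thm:upper} holds with $\gamma=2r+\nu$, without the requirement $\gamma>\gamma_\theta$. In particular, \eqref{eq:rates} is attained in one pass for all $r\in(0,1/2]$ and $\nu\in(0,1)$.
\end{theorem}

This is proved together with Theorem \ref{thm:upper} in Appendix \ref{app:upper}.

\section{Discussion of Results}\label{sec:discussion}

{\bf SGD for linear problems.}
For linear $A$ our two algorithms coincide, and the condition $b\ge\eta s^{2r+\nu}$ agrees with the one-pass choices in \cite[Corollary 1]{MNR}. In our parametrization, the benefit of multiple passes found in \cite{PRB} requires $2r+\nu<0$. Corollary \ref{cor:passes} shows that non-linearity creates such a regime for well-specified models with $r>0$. For a separation between full-batch gradient descent and one-pass SGD in a different setting, that of single-index models, see \cite{KJW}.

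\medskip\noindent{\bf SGD for non-linear inverse problems.}
The closest result is the analysis of SGD in \cite{AMH}. Under the same condition on $A$, we lower the numerator of the pass exponent from $1-\nu$ to $(1-2r-\nu)_+$ and show that it cannot be lowered further. Our bounds hold with high probability over the batches, and they keep the whole trajectory in the ball where the assumptions apply.

Jin, Zhou and Zou \cite{JZZ} prove rates for a fixed system of equations with deterministic noise. Their constants depend on the number of equations, so the rates do not determine a number of passes. They handle the dependence between $R_{f_t}$ and the residual by an additional hypothesis \cite[Assumption 2.3]{JZZ}. This dependence is what produces the exponent $\gamma_\theta$.

\medskip\noindent{\bf Origin of the ideas.}
Gradient noise is known to bias SGD on non-quadratic objectives. See \cite{DDB} for strongly convex problems and \cite{BGVV} for the drift caused by label noise. Linearizing at an average of the iterates was proposed by Bach and Moulines \cite{BaM} for logistic regression, and lagged SGD is a Gauss--Newton version of their idea. The proof of Theorem \ref{thm:upper} combines the induction of \cite{HNS} with a one-sided, discrete-time form of Bony's paraproduct \cite{Bony}, in the spirit of its use for stochastic equations in \cite{GIP}.

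\medskip\noindent{\bf Scope.}
Like \cite{HNS,JZZ}, we need a small source element. No such condition is stated in \cite{AMH}, where the confidence level is restricted instead. Our prediction bound concerns the tail average, whereas that of \cite{AMH} concerns the last iterate. The lower bound is a worst-case statement about reconstruction. It fixes the exponent of the number of passes and leaves subpolynomial factors open.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}

Throughout the appendices, $\ell=\log n$ and $\ell_\delta=\log(6/\delta)$. The constants $c,C>0$ may change from line to line. They never depend on $n$, $\delta$, the time index, the step sizes or the batch sizes. For the upper bounds we put $e_t=f_t-\fp$ and
\[ Q=I-\eta T,\qquad \Lambda=(T+s^{-1})^{1/2},\qquad V=B\Lambda^{-1},\qquad \jb m=1+\eta m . \]
Then $\norm V\le1$, $t_n\le n^2$ and $s\le\jb{t_n}\le2s$. Since $0\le1-\eta\mu\le e^{-\eta\mu}$ on the spectrum of $T$,
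\begin{equation}\label{eq:semigroup}
\norm{\Lambda^aQ^m}\le C\jb m^{-a/2}\qquad(0\le a\le3,\ 0\le m\le t_n).
\end{equation}

All sequences vanish at negative times and are considered up to time $t_n$. A bar denotes the tail average. We use the commuting convolution operators
\[ (\KK w)_t=\eta\sum_{j<t}Q^{t-1-j}\Lambda w_j,\qquad (M_mw)_t=\frac1m\sum_{i=0}^{m-1}w_{t-i},\qquad (\nabla_mw)_t=w_t-w_{t-m}. \]
From $M_m-M_{2m}=\frac12\nabla_mM_m$ and $\nabla_m=mM_m\nabla_1$ we get
\begin{equation}\label{eq:dyadic}
I=M_{2^J}+\frac12\sum_{k=0}^{J-1}\nabla_{2^k}M_{2^k},\qquad M_m\nabla_{m'}=\frac{m'}mM_{m'}\nabla_m .
\end{equation}

Cancellation in time is measured by
\[ |w|_t=\max_{I\subset[0,t]}\jb{|I|}^{\frac{1-\nu}2}\norm{\av_Iw},\qquad
[z]_t=|\Lambda z|_t+\max_{0\le i\le j\le t}\frac{\norm{z_j-z_i}}{\jb{j-i}^{\nu/2}}, \]
where $I$ runs over intervals of integers. For $m'\le m$ we have $m'/m\le\jb{m'}/\jb m$, and hence
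\begin{equation}\label{eq:short}
\frac{m'}m\jb{m'}^{\frac{\nu-1}2}\le\frac{\jb{m'}^{(1+\nu)/2}}{\jb m}\le\jb m^{\frac{\nu-1}2}.
\end{equation}
This has two consequences. First, $\norm{(M_mw)_j}\le\jb m^{(\nu-1)/2}|w|_t$ for all $m\ge1$ and $j\le t$. Second, setting an initial segment of $w$ to zero does not increase $|w|_t$.

\subsection{Preliminary Results}

Let $\hat L=\frac1n\sum_iK_{x_i}K_{x_i}^*$ and $\hat\epsilon=\frac1n\sum_iK_{x_i}\epsilon_i$. As long as $f_0,\dots,f_t\in\ball$, we also have $g_t\in\ball$, and we define
\[ U_t=A(g_t)-A(\fp)+A'(g_t)(f_t-g_t),\qquad q_t=\Lambda^{-1}A'(g_t)^*\big((\hat L-L)U_t-\hat\epsilon\big). \]
Note that $\norm{U_t}\le3d\,\lip$. Given the sample and the earlier batches, the batch gradient in \eqref{eq:alg} has mean $A'(g_t)^*(\hat LU_t-\hat\epsilon)$. Let $\xi_t$ be this mean minus the batch gradient. From the first exit from the ball onwards we put $\xi_t=0$. The accumulated gradient noise is
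\[ \zeta_t=\eta\sum_{j<t}Q^{t-1-j}\xi_j . \]

\begin{lemma}[Error recursion]\label{lem:recursion}
If $f_0,\dots,f_{t-1}\in\ball$, then
\[ e_t=Q^te_0-\big(\KK(E\Lambda e+q+\tilde q)\big)_t+\zeta_t , \]
with operators $E_j$ and vectors $\tilde q_j$ as follows.
\begin{enumerate}
\item[(a)] For SGD, $\tilde q_j=0$, $\norm{E_j}\le C\norm{e_j}$ and $\norm{E_j-E_i}\le C\Delta_\theta(f_j,f_i)$.
\item[(b)] For lagged SGD, $E_j$ is constant on each epoch, $\norm{E_j}\le C\norm{g_j-\fp}$ and $\norm{\tilde q_j}\le C\norm{g_j-\fp}\,\norm{\Lambda(g_j-\fp)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar R_f=\int_0^1R_{\fp+x(f-\fp)}\,dx$, in the strong sense. Then $S(A(f)-A(\fp))=\bar R_fB(f-\fp)$, and $\bar R$ obeys the estimate in \eqref{eq:R}. The mean gradient equals $B^*R_{g_j}^*SU_j+\Lambda q_j$, and $B=V\Lambda$.

For SGD, $SU_j=\bar R_{f_j}Be_j$, and we take $E_j=V^*(R_{f_j}^*\bar R_{f_j}-I)V$. For lagged SGD,
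\[ SU_j=R_{g_j}Be_j+(\bar R_{g_j}-R_{g_j})B(g_j-\fp), \]
and we take $E_j=V^*(R_{g_j}^*R_{g_j}-I)V$ and $\tilde q_j=V^*R_{g_j}^*(\bar R_{g_j}-R_{g_j})B(g_j-\fp)$. In both cases
\[ e_{j+1}=Qe_j-\eta\Lambda(E_j\Lambda e_j+q_j+\tilde q_j)+\eta\xi_j, \]
and the bounds follow from \eqref{eq:R}.
\end{proof}

\begin{lemma}[Linear estimate]\label{lem:linear}
For $t<t_n$ we have $[\KK w]_{t+1}\le C\ell\,|w|_t$.
\end{lemma}

\begin{proof}
Write $\norm\cdot_\infty$ for the operator norm on bounded sequences. Summing the convolution kernels with \eqref{eq:semigroup} and $0\le I-Q^m\le\eta mT$ gives
\begin{align*}
\norm{\Lambda\KK}_\infty&\le C\eta\sum_{i\le t_n}\jb i^{-1}\le C\ell,\\
\norm{\nabla_m\KK}_\infty&\le C\eta\sum_{i<m}\jb i^{-1/2}+C\eta\sum_{i\ge m}\eta m\jb i^{-3/2}\le C\jb m^{1/2}.
\end{align*}
Up to time $t+1$, the operator $\KK$ only uses values up to time $t$. So $M_m\Lambda\KK w=\Lambda\KK M_mw$ gives $|\Lambda\KK w|_{t+1}\le C\ell|w|_t$. For an increment of lag $m$, choose $2^J\le m<2^{J+1}$. By \eqref{eq:dyadic},
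\[ \nabla_m\KK w=(\nabla_m\KK)M_{2^J}w+\frac12\sum_{k<J}\nabla_m(\nabla_{2^k}\KK)M_{2^k}w . \]
There are at most $C\ell$ terms, and each is bounded by $C\jb m^{\nu/2}|w|_t$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorems \ref{thm:upper} and \ref{thm:lagged}]
We work on the event of Lemma \ref{lem:prob}, on which
\begin{equation}\label{eq:event}
\norm{q_t}\le C\ell_\delta s^{-r-\frac12},\qquad [\zeta]_{t_n}\le\sigma:=C\ell s^{-\gamma/2},\qquad \norm{\zeta_{t_n}}+\sqrt s\,\norm{\Lambda\bar\zeta}\le C\ell_\delta s^{-r}.
\end{equation}
The rest of the argument is deterministic. Put $\iota=\frac14\min\{r,(\gamma-\gamma_\theta)/2\}$ for SGD and $\iota=r/4$ for lagged SGD. Let $r'=r-\iota$ and $s_0=s^{r/3}$.

\medskip\noindent{\bf Step 1: Splitting the error.}
We write $e=z+\chi$, with an oscillating part $z$ and a slow part $\chi$. Fix $J$ with $t_n<2^J\le2t_n$, and define
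\[ z=\zeta-\KK\Pi,\qquad w_t=\mathbf 1\{\jb t>s_0\}\,\Lambda z_t , \]
where $\Pi=Ew$ for lagged SGD, and
\[ \Pi=E\,M_{2^J}w+\frac12\sum_{k<J}\nabla_{2^k}\big(E\,M_{2^k}w\big) \]
for SGD. This is a valid recursion, because $z_{t+1}$ only involves $E_j$ and $z_j$ for $j\le t$. Put $\Gamma=\Pi-Ew$. For lagged SGD, $\Gamma=0$. For SGD, \eqref{eq:dyadic} gives
\begin{equation}\label{eq:Gamma}
\Gamma_j=\frac12\sum_{m=2^k\le j}(E_j-E_{j-m})\,(M_mw)_{j-m}.
\end{equation}
By Lemma \ref{lem:recursion},
\begin{equation}\label{eq:chi}
\chi_t=Q^te_0-(\KK v)_t,\qquad v=E\Lambda\chi+\tilde q+E(\Lambda z-w)-\Gamma+q .
\end{equation}

Let $P\le\min\{1,d/4\}$ be a small constant, and put $D_0=P^2$. The constants $C$ below do not depend on $P$. We show by induction on $t\le t_n$ that $f_0,\dots,f_{t-1}\in\ball$ and
\begin{equation}\label{eq:induction}
\begin{gathered}
[z]_t\le2\sigma,\qquad \norm{v_j}\le\jb j^{-r'-\frac12}\quad(j<t),\\
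\norm{\chi_j}\le P\jb j^{-r'},\qquad \norm{\Lambda\chi_j}\le P\jb j^{-r'-\frac12}\quad(j\le t).
\end{gathered}
\end{equation}
For $t=0$ this follows from $z_0=0$ and $D\le P^2$. Assume it for some $t$. Since $\gamma\ge2r+\nu$, for large $n$ we have
\begin{equation}\label{eq:small}
2\sigma\jb j^{\nu/2}\le C\ell s^{-r}\le P\jb j^{-r'}\qquad(j\le t_n).
\end{equation}
Hence $\norm{e_j}\le2P\jb j^{-r'}$ for $j\le t$, and in particular $f_t\in\ball$.

For lagged SGD, let $I$ be the epoch preceding that of $j$. Then $\jb{|I|}$, and $\jb i$ for each $i\in I$, are at least $\jb j/4$. So \eqref{eq:induction} and \eqref{eq:small} give $\norm{g_j-\fp}\le CP\jb j^{-r'}$ and $\norm{\Lambda(g_j-\fp)}\le CP\jb j^{-r'-1/2}$. For both algorithms we conclude that
\begin{equation}\label{eq:E}
\norm{E_j}\le CP\jb j^{-r'},\qquad \norm{E_j\Lambda\chi_j}+\norm{\tilde q_j}\le CP^2\jb j^{-2r'-\frac12}\qquad(j\le t).
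\end{equation}
Steps 2--4 carry out the inductive step for $t<t_n$.

\medskip\noindent{\bf Step 2: The oscillating part.}
We have $|w|_t\le2\sigma$, and we claim that
\begin{equation}\label{eq:Pi}
|\Pi|_t\le C\ell s_0^{-r'}\sigma .
\end{equation}
Consider SGD. The sequence $M_{m'}w$ vanishes where $\jb j\le s_0$, so $E\,M_{m'}w$ is bounded by $Cs_0^{-r'}\sigma\jb{m'}^{(\nu-1)/2}$. By \eqref{eq:dyadic}, $\norm{M_m\nabla_{m'}}_\infty\le2\min\{1,m'/m\}$. In view of \eqref{eq:short}, for $m\le2^J$ each of the $J+1$ terms of $M_m\Pi$ is bounded by $Cs_0^{-r'}\sigma\jb m^{(\nu-1)/2}$. This gives \eqref{eq:Pi}.

For lagged SGD, split an interval into its at most $C\ell$ intersections with the epochs. On each piece $E$ is constant, and its norm is at most $Cs_0^{-r'}$ unless $w$ vanishes there. Again \eqref{eq:short} gives \eqref{eq:Pi}.

Lemma \ref{lem:linear} now yields, for large $n$,
\begin{equation}\label{eq:z}
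[z-\zeta]_{t+1}\le C\ell^2s_0^{-r'}\sigma\le s^{-\gamma/2},\qquad\text{and so}\qquad [z]_{t+1}\le2\sigma .
\end{equation}

\medskip\noindent{\bf Step 3: The drift.}
We bound \eqref{eq:Gamma} for $j\le t$. First let $m\le j/2$. We have $\chi_{i+1}-\chi_i=-\eta(T\chi_i+\Lambda v_i)$. Summing over $i$ and taking the inner product with $\chi_j-\chi_{j-m}$ gives
\[ \norm{\chi_j-\chi_{j-m}}^2\le\norm{\Lambda(\chi_j-\chi_{j-m})}\;\eta\sum_{i=j-m}^{j-1}\big(\norm{\Lambda\chi_i}+\norm{v_i}\big)\le C\jb m\jb j^{-2r'-1}. \]
Also $\norm{z_j-z_{j-m}}\le2\sigma\jb m^{\nu/2}$. By Lemma \ref{lem:recursion}(a), the term of lag $m$ in \eqref{eq:Gamma} is therefore at most
\[ C\jb j^{-r'(1-\theta)}\Big(\sigma\jb m^{\frac\nu2}+\jb m^{\frac12}\jb j^{-r'-\frac12}\Big)^\theta\sigma\jb m^{\frac{\nu-1}2}
\le C\ell^2s^\iota\jb j^{-r-\frac12}\big(F_1(\jb m)+F_2(\jb m)\big), \]
where
\[ F_1(h)=s^{-\frac{(1+\theta)\gamma}2}\jb j^{r\theta+\frac12}h^{\frac{(1+\theta)\nu-1}2},\qquad F_2(h)=s^{-\frac\gamma2}\jb j^{\frac{1-\theta}2}h^{\frac{\theta+\nu-1}2}. \]
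Both functions are monotone, so it suffices to examine $h=1$ and $h=\jb j$. Since $r\theta+\frac12=\frac{(1+\theta)\gamma_\theta}2$ and $1-\theta\le\gamma_\theta$,
\[ F_1(1)+F_2(1)\le Cs^{-(\gamma-\gamma_\theta)/2}. \]
Since $\gamma\ge2r+\nu$,
\[ F_1(\jb j)+F_2(\jb j)\le Cs^{-r}. \]
Both right-hand sides are at most $Cs^{-4\iota}$.

There remains at most one lag $m\in(j/2,j]$. By \eqref{eq:E} and \eqref{eq:short} with $m'=j-m+1$, its term is at most
\[ C\jb{j-m}^{-r'}\,\sigma\,\frac{\jb{j-m}^{(1+\nu)/2}}{\jb m}\le C\sigma\jb j^{\frac{\nu-1}2-r'}\le C\ell s^\iota\jb j^{-r-\frac12}F_2(\jb j). \]
Summing over the at most $C\ell$ lags, we obtain $\norm{\Gamma_j}\le s^{-2\iota}\jb j^{-r-1/2}$ for large $n$.

\medskip\noindent{\bf Step 4: The slow part.}
We have $\norm{E_j(\Lambda z_j-w_j)}\le C\sigma\mathbf 1\{\jb j\le s_0\}\le C\sigma s_0^2\jb j^{-2}$, and $\sigma s_0^2\to0$. Together with \eqref{eq:event}, \eqref{eq:E} and Step 3, this gives, for $j\le t$ and large $n$,
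\begin{equation}\label{eq:v}
\norm{v_j}\le CP^2\jb j^{-2r'-\frac12}+s^{-2\iota}\jb j^{-r-\frac12}+C\ell_\delta s^{-r-\frac12}.
\end{equation}
Put $a=r+\frac12-\frac\iota2$, so that $r'+\frac12<a<1$. As $2r'>r$, the bound \eqref{eq:v} implies $\norm{v_j}\le CP^2\jb j^{-a}$ for large $n$. Splitting the sums at $t/2$ shows that
\begin{align*}
\eta\sum_{j\le t}\jb{t-j}^{-\frac12}\jb j^{-a}&\le C\jb t^{\frac12-a}\le C\jb t^{-r'},\\
\eta\sum_{j\le t}\jb{t-j}^{-1}\jb j^{-a}&\le C\jb t^{-a}(1+\log\jb t)\le C\jb t^{-r'-\frac12}.
\end{align*}
By \eqref{eq:chi}, \eqref{eq:semigroup} and the source condition,
\[ \jb{t+1}^{r'}\norm{\chi_{t+1}}+\jb{t+1}^{r'+\frac12}\norm{\Lambda\chi_{t+1}}\le C(D+P^2). \]
If $P$ is small enough, this is at most $P$, and also $\norm{v_t}\le\jb t^{-r'-1/2}$. With \eqref{eq:z}, the induction is complete.

\medskip\noindent{\bf Step 5: The rates.}
From \eqref{eq:v} we get
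\[ \eta\sum_{j<t_n}\norm{v_j}\le C\ell_\delta s^{\frac12-r},\qquad \max_{t_n/2\le j<t_n}\norm{v_j}\le C\ell_\delta s^{-r-\frac12}. \]
For $r=1/2$, the first bound uses $2r'+\frac12>1$. Splitting $(\KK v)_{t_n}$ at $t_n/2$ and using \eqref{eq:semigroup}, we find $\norm{\chi_{t_n}}\le C\ell_\delta s^{-r}$. Since $Q\ge0$ and $\norm{\eta\Lambda^2\sum_{i<t_n}Q^i}\le2$, exchanging the order of summation gives
\[ \norm{\Lambda\bar\chi}\le Cs^{-r-\frac12}+\frac4{t_n}\sum_{j<t_n}\norm{v_j}\le C\ell_\delta s^{-r-\frac12}. \]
By \eqref{eq:event} and \eqref{eq:z}, the same two bounds hold for $z$, and hence for $e$. Finally, $\norm{T^u\bar e}\le s^{1/2-u}\norm{\Lambda\bar e}$ for $u\in\{0,1/2\}$. This proves \eqref{eq:rates}.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

This appendix does not use the sequences introduced above.

\subsection{Construction}

Let $\mathcal X=\mathbb Z$, with $\rho_X(0)=1/2$ and $\rho_X(\pm k)=\rho_k$ proportional to $k^{-1/\nu}$ for $k\ge1$. The output is a uniform random sign at $x=0$ and is zero elsewhere. Let $\HH_1$ be the space of square-summable sequences $f=(a,z_1,z_2,\dots)$, and let $\fp=0$. On $\HH_2$ we use the norm
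\[ \norm F^2=F(0)^2+\sum_{k\ge1}\big(F(k)^2+(F(-k)-F(0))^2\big). \]
Then $\kappa_0^2=2$. The operator $L$ is dominated by a diagonal operator with entries $2$, $\rho_k$ and $2\rho_k$, so Assumption \ref{ass:dim} holds.

Put $\beta_k=2^{-k}$ for even $k$ and $\beta_k=1$ for odd $k$. Fix a smooth function $\omega$ with $\omega(z)=z$ on $[-1,1]$, $|\omega|\le2$ and $0\le\omega'\le1$. Let
\[ \psi_\beta(a)=a\,(a^2+\beta^2)^{-\frac{1-\theta}2},\qquad G(a,z)=z\,(a^2+z^2)^{\frac{1-\theta}2},\qquad \phi_k(a,z)=\beta_k\psi_{\beta_k}(a)\,G(a,\omega(z)), \]
and define
\[ [A(f)](0)=a,\qquad [A(f)](k)=\beta_kz_k,\qquad [A(f)](-k)=a-\tfrac1{20}\phi_k(a,z_k). \]
For $\theta=1$ and $\norm f\le1$, the last expression is $a(1-\beta_kz_k/20)$.

We have $\psi_\beta(a)=\beta^\theta\psi_1(a/\beta)$ and
\begin{equation}\label{eq:psi}
\psi_1'(x)=(1+\theta x^2)(1+x^2)^{-\frac{3-\theta}2}\le\min\{1,|x|^{\theta-1}\}.
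\end{equation}
Thus, for $0<\beta\le1$, we have $|\psi_\beta(a)|\le|a|^\theta$ and $0<\beta\psi_\beta'\le1$. Moreover, $\psi_\beta$ and $\beta\psi_\beta'$ are $\theta$-H\"older uniformly in $\beta$, by scaling. For $\theta=0$ this means that they are bounded.

\begin{lemma}\label{lem:example}
The operator $A$ satisfies Assumptions \ref{ass:der} and \ref{ass:range} with $d=1$.
\end{lemma}

\begin{proof}
Each $\phi_k$ is $C^1$. On bounded sets we have $|\phi_k|+|\partial_a\phi_k|\le C|z|$, and the functions $\partial_z\phi_k$ are uniformly bounded and equicontinuous. By dominated convergence, $A:\HH_1\to\HH_2$ is $C^1$, with a bounded derivative on the unit ball. Furthermore,
\[ \norm{Bh}^2=\tfrac34h_0^2+\sum_k\rho_k\beta_k^2h_k^2 . \]
It therefore suffices to show that $H=\beta_k^{-1}\partial_z\phi_k$ and $H=\partial_a\phi_k$ satisfy
\begin{equation}\label{eq:holder}
|H(v)-H(v')|\le C|v-v'|^\theta|v'|^{1-\theta}\qquad(|v|\le|v'|\le1)
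\end{equation}
uniformly in $k$, where $v=(a,z)$.

Consider a product $\psi_\beta(a)G_1(v)$ with $G_1\in\{\partial_aG,\partial_zG\}$. The factor $G_1$ is homogeneous of degree $1-\theta$ and smooth away from $0$. If $|v-v'|\ge|v'|/2$, both values of the product are at most $C|v'|$ in modulus, which gives \eqref{eq:holder}. Otherwise $|G_1(v)-G_1(v')|\le C|v'|^{-\theta}|v-v'|$, and \eqref{eq:holder} follows from the bounds on $\psi_\beta$.

The only other term is $\beta\psi_\beta'(a)G(v)$. It satisfies \eqref{eq:holder} because $G$ is Lipschitz on the unit disc and $|G(v)|\le|v|^{1-\theta}$ there.
\end{proof}

The odd coordinates only serve to make the ordered eigenvalues of $T$ decay like $j^{-1/\nu}$. We start from
\[ a_0=0,\qquad z_{0,k}=\frac D{2k}(\rho_k\beta_k^2)^r , \]
which satisfies Assumption \ref{ass:source}.

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\gamma\in(0,\gamma_\theta)$, and note that $\gamma<1$. Put
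\[ s_t=\sum_{j<t}\eta_j,\qquad s_*=N^{\frac1{1+\gamma}},\qquad \alpha^2=\frac{s_*}{2N}=\frac12s_*^{-\gamma}. \]
Both $\alpha^2s_*$ and $\alpha^2n$ grow like positive powers of $n$, the latter because $p<1$. We only consider times $t$ with $\sum_{j<t}b_j\le N$. For these, $s_t\le N\le n^2$.

By the inequalities of Hoeffding and Chernoff, the sample has the following properties with probability $1-O(n^{-2})$:
\begin{itemize}
\item the mean output $\bar y$ satisfies $\bar y^2\le4\ell/n$;
\item each of the pairs $(x,y)=(0,\pm1)$ has frequency at least $1/8$;
\item for each $k\le3\ell$, the point $-k$ has frequency $\hat\rho_k\ge\rho_k/2$.
\end{itemize}
We fix such a sample and write $\EE_j$ for the expectation given the batches before step $j$.

We use one martingale inequality. Let $X_j$ be determined by the batches up to step $j$, and let $|X_j|\le1/\vartheta$. Then, with probability at least $1-n^{-2}$,
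\begin{equation}\label{eq:ville}
\sum_{j<t}X_j\ge\sum_{j<t}\big(\EE_jX_j-\vartheta\,\EE_jX_j^2\big)-2\ell/\vartheta\qquad\text{for all }t.
\end{equation}
This follows from $e^{-x}\le1-x+x^2$ on $[-1,1]$ and the maximal inequality for non-negative supermartingales.

\medskip\noindent{\bf Step 1: An invariant region.}
Let $|a|\le1$ and $z_k\ge0$ for all $k$. At $(a,\omega(z_k))$ we have $|G|\le5$ and $|\partial_aG|\le2$. Hence $|\phi_k|\le5|a|$ and $|\partial_a\phi_k|\le7$. Also $\partial_zG(a,z)\ge|z|^{1-\theta}$. A step of size $\eta\le1$ with a single observation therefore acts as follows.
\begin{itemize}
\item At $x=0$, it replaces $a$ by $(1-\eta)a+\eta y$.
\item At $x=k$, it multiplies $z_k$ by $1-\eta\beta_k^2$.
\item At $x=-k$, it multiplies $a$ by a number in $[1-2\eta,1]$ and does not decrease $z_k$. If $z_k\le1$, the increase of $z_k$ is at least $\frac1{30}\eta\beta_k\,a\psi_{\beta_k}(a)\,z_k^{1-\theta}$.
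\end{itemize}
A mini-batch step is an average of such steps. Thus $|a_t|\le1$ and $z_{t,k}\ge0$ at all times.

\medskip\noindent{\bf Step 2: The coordinate $a$ keeps fluctuating.}
Let $W_j=a_j\psi_\alpha(a_j)\in[0,1]$ and $\Phi(a)=a^2+\int_0^a\psi_\alpha$. On $[-1,1]$ we have $0\le\Phi\le2$ and $|\Phi'|\le3$, and moreover $a_j\Phi'(a_j)\le4W_j$. Put
\[ d_j=a_{j+1}-a_j,\qquad X_j=\Phi(a_{j+1})-\Phi(a_j),\qquad \Xi_j=X_j-\Phi'(a_j)d_j\ge d_j^2 . \]
By Step 1, $-d_j/\eta_j$ is the mean of $b_j$ conditionally i.i.d.\ variables bounded by $2$. Their expectation is $c_ja_j-\bar y$ for some $c_j\in[0,2]$. Their variance is at least $1/4$, since each of the values $a_j\pm1$ has probability at least $1/8$. Consequently $\EE_jd_j^2\ge\eta_j^2/(4b_j)$ and $\EE_jd_j^4\le C(\EE_jd_j^2)^2$. The Paley--Zygmund inequality gives
\[ \EE_j\min\{d_j^2,\alpha^2\}\ge c\min\{\eta_j^2/b_j,\alpha^2\}. \]

If $|a_j|\le\alpha$, then $\Xi_j\ge c\alpha^{\theta-1}\min\{d_j^2,\alpha^2\}$, because $\psi_\alpha'\ge c\alpha^{\theta-1}$ on $[-2\alpha,2\alpha]$ by \eqref{eq:psi}. If $|a_j|>\alpha$, then $W_j\ge c\alpha^{1+\theta}$. In both cases,
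\[ \EE_j\Xi_j+\eta_jW_j\ge c\,\eta_j\alpha^{1+\theta}\qquad\text{whenever }\eta_j\ge\alpha^2b_j . \]
The step sizes with $\eta_j<\alpha^2b_j$ sum to at most $\alpha^2N=s_*/2$. Hence
\begin{equation}\label{eq:hot}
\sum_{j<t}(\EE_j\Xi_j+\eta_jW_j)\ge c\,\alpha^{1+\theta}s_t\qquad\text{if }s_t\ge s_* .
\end{equation}

Since $\Phi'$ is odd and increasing, $|\bar y\,\Phi'(a)|\le a\Phi'(a)+\bar y\Phi'(\bar y)$. Also $\bar y\Phi'(\bar y)\le3\alpha^{\theta-1}\bar y^2$. It follows that
\[ \EE_jX_j\ge\EE_j\Xi_j-\eta_j\big(12W_j+3\alpha^{\theta-1}\bar y^2\big),\qquad \EE_jX_j^2\le9\,\EE_j\Xi_j . \]
The sum of the $X_j$ telescopes and is at most $2$. So \eqref{eq:ville} with $\vartheta=1/18$ yields
\[ 13\sum_{j<t}\eta_jW_j\ge\frac12\sum_{j<t}(\EE_j\Xi_j+\eta_jW_j)-3\alpha^{\theta-1}\bar y^2s_t-C\ell . \]
Let $s_t\ge s_*$. The last two terms are then $o(\alpha^{1+\theta}s_t)$, because $\bar y/\alpha\to0$ and $\alpha^{1+\theta}s_t\ge\alpha^2s_*$. By \eqref{eq:hot}, $\sum_{j<t}\eta_jW_j\ge c\alpha^{1+\theta}s_t$.

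Let $\pi_j(x)$ be the fraction of batch $j$ located at $x$, and put $X_{j,k}=\eta_jW_j\pi_j(-k)\in[0,1]$. Then $\EE_jX_{j,k}^2\le\EE_jX_{j,k}=\hat\rho_k\eta_jW_j$. Applying \eqref{eq:ville} with $\vartheta=1/2$ for each $k\le3\ell$, we obtain
\begin{equation}\label{eq:push}
\sum_{j<t}X_{j,k}\ge c\,\ell^{-1/\nu}\alpha^{1+\theta}s_t\qquad\text{whenever }s_t\ge s_*,\ k\le3\ell .
\end{equation}
The total failure probability is $O(\ell n^{-2})$, which is at most $1/n$ for large $n$.

\medskip\noindent{\bf Step 3: At every time some $z_k$ is large.}
Fix $t$ and put $\hat s=\max\{s_t,s_*\}$. Choose an even $k\le3\ell$ with
\[ \frac1{32\hat s}\le\beta_k^2\le\frac1{2\hat s}. \]
Then $\beta_k\le\alpha$, so that $a_j\psi_{\beta_k}(a_j)\ge W_j$. The products $P_j=\prod_{i<j}(1-\eta_i\pi_i(k)\beta_k^2)$ lie in $[1/2,1]$ for $j\le t$. By Step 1, $Z_j=z_{j,k}/P_j$ is non-decreasing. Therefore
\begin{equation}\label{eq:bias}
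z_{t,k}\ge\tfrac12z_{0,k}\ge c\,\ell^{-1-r/\nu}\,\hat s^{-r}.
\end{equation}

If $s_t\ge s_*$, we claim that $z_{t,k}>s_*^{-r}$. Otherwise $z_{j,k}\le Z_j\le2s_*^{-r}\le1$ for all $j\le t$, and Step 1 gives
\[ Z_{j+1}\ge Z_j+\tfrac1{30}\beta_kX_{j,k}\,z_{j,k}^{1-\theta}\ge Z_j\Big(1+\tfrac1{120}\beta_ks_*^{r\theta}X_{j,k}\Big)\qquad(j<t). \]
Here $\beta_ks_*^{r\theta}\le1$. Taking logarithms and using \eqref{eq:push}, we find
\[ \log\frac{Z_t}{Z_0}\ge c\,\ell^{-1/\nu}s_*^{r\theta}\alpha^{1+\theta}\sqrt{s_t}\ge c\,\ell^{-1/\nu}s_*^{(1+\theta)(\gamma_\theta-\gamma)/2}. \]
The right-hand side grows polynomially in $n$. The left-hand side is at most $2\ell$, since $Z_t\le1$ and $Z_0\ge n^{-2}$. This contradiction proves the claim.

Using \eqref{eq:bias} when $s_t<s_*$ and the claim otherwise, we obtain
\[ \sum_{k\le3\ell}z_{t,k}\ge c\,\ell^{-1-r/\nu}s_*^{-r} \]
for every $t$ under consideration. This linear inequality passes to the convex hull. By Cauchy--Schwarz, every $f$ in the hull satisfies
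\[ \norm{f-\fp}\ge c\,\ell^{-3/2-r/\nu}N^{-r/(1+\gamma)}. \]
Choosing $\gamma$ close enough to $\gamma_\theta$ completes the proof. \qed

\section{Probabilistic Bounds}\label{app:prob}

We use the following form of Bernstein's inequality \cite[Theorem 3.4]{Pin}. Let $d_i$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $\norm{d_i}\le U$ and the conditional second moments of the $\norm{d_i}$ sum to at most $W$. Then, with probability at least $1-2e^{-l}$,
\begin{equation}\label{eq:pinelis}
\Big\lVert\sum_id_i\Big\rVert\le\sqrt{2Wl}+Ul .
\end{equation}

\begin{lemma}\label{lem:prob}
In the setting of Theorem \ref{thm:upper} or Theorem \ref{thm:lagged}, and for large $n$, the bounds \eqref{eq:event} hold with probability at least $1-\delta$. The bound on $q_t$ holds at all times before the first exit from $\ball$.
\end{lemma}

\begin{proof}
For $g\in\ball$ and $\lambda>0$ we have $\norm{(L+\lambda)^{1/2}A'(g)h}^2=\norm{R_gBh}^2+\lambda\norm{A'(g)h}^2$. Hence
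\begin{equation}\label{eq:transfer}
\norm{(T+\lambda)^{-1/2}A'(g)^*(L+\lambda)^{1/2}}\le C .
\end{equation}

\noindent{\bf The sample.}
Take $\lambda=1/s$. The variables $(L+\lambda)^{-1/2}K_{x_i}K_{x_i}^*$, in Hilbert--Schmidt norm, and $(L+\lambda)^{-1/2}K_{x_i}\epsilon_i$ are bounded by $C\sqrt s$. Their second moments are at most $C\mathcal N(\lambda)$. By \eqref{eq:pinelis}, with probability at least $1-\delta/2$,
\[ \norm{(L+\lambda)^{-1/2}(\hat L-L)}+\norm{(L+\lambda)^{-1/2}\hat\epsilon}\le C\ell_\delta\Big(\sqrt{\frac{s^\nu}n}+\frac{\sqrt s}n\Big)\le C\ell_\delta s^{-r-\frac12}. \]
With \eqref{eq:transfer} and $\norm{U_t}\le C$, this bounds $q_t$.

Next, $\tr((L+1/h)^{-1}\hat L)$ has mean $\mathcal N(1/h)$ and variance at most $Ch^{1+\nu}/n$. We apply Chebyshev's inequality at the powers of two up to $8s$ and use monotonicity in $h$. With probability $1-O(s^{1-\nu}/n)$, this gives
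\begin{equation}\label{eq:trace}
\tr\big((L+1/h)^{-1}\hat L\big)\le Ch^\nu\qquad(1\le h\le4s).
\end{equation}

\noindent{\bf The batches.}
Fix a sample satisfying \eqref{eq:trace}, and let $\tau=\eta/b\le s^{-\gamma}$. Before the exit from the ball, a single-observation gradient has the form $A'(g)^*K_{x_i}y$ with $\norm y\le C$. By \eqref{eq:transfer} and \eqref{eq:trace}, its image under $(I+hT)^{-1/2}$ has conditional second moment at most $Ch^{\nu-1}$.

Let $\varphi_j$ be deterministic functions with $|\varphi_j(\mu)|\le c_j(1+h_j\mu)^{-1/2}$ on the spectrum of $T$, where $1\le h_j\le4s$. We apply \eqref{eq:pinelis} to the individual draws. With probability at least $1-2e^{-l}$,
\begin{equation}\label{eq:filter}
\Big\lVert\eta\sum_j\varphi_j(T)\xi_j\Big\rVert\le C\Big(\sqrt{\tau\Sigma l}+\tau l\max_jc_j\Big),\qquad \Sigma=\eta\sum_jc_j^2h_j^{\nu-1}.
\end{equation}

For an increment $\zeta_t-\zeta_{t-m}$ there are two ranges of $j$.
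\begin{itemize}
\item If $t-m\le j<t$, then $\varphi_j=(1-\eta\mu)^i$ with $i=t-1-j$. We take $h_j=\jb i$ and $c_j=C$.
\item If $j<t-m$, then $|\varphi_j|\le(1-\eta\mu)^i\min\{1,\eta m\mu\}$ with $i=t-m-1-j$. We take $h_j=\jb i$ and $c_j=C\min\{1,\jb m/\jb i\}$.
\end{itemize}
This gives $\Sigma\le C\jb m^\nu$ and $\max_jc_j\le C$.

For an average $\Lambda\av_{(t-m,t]}\zeta$ there are again two ranges.
\begin{itemize}
\item If $t-j\le2m$, then $|\varphi_j|\le(\mu+1/s)^{1/2}\min\{1,(\eta m\mu)^{-1}\}$. We take $h_j=\jb m$.
\item If $t-j>2m$, then $|\varphi_j|\le(\mu+1/s)^{1/2}e^{-\eta\mu(t-j)/2}$. We take $h_j=\jb{t-j}$.
\end{itemize}
In both ranges $c_j=Ch_j^{-1/2}$ is admissible. As $\nu<1$, this gives $\Sigma\le C\jb m^{\nu-1}$ and $\max_jc_j\le C\jb m^{-1/2}$.

By \eqref{eq:filter}, for $l\ge1$ each of the normalized quantities in $[\zeta]_{t_n}$ exceeds $Cl\sqrt\tau$ with probability at most $2e^{-l}$. There are $O(n^4)$ of them, so $l=5\ell$ gives the second bound in \eqref{eq:event} with probability $1-O(1/n)$. The third bound involves only two of them. It follows with $l=\log(16/\delta)$, because $\sqrt\tau s^{\nu/2}\le s^{-r}$. For large $n$, the failure probabilities sum to at most $\delta$.
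\end{proof}

\end{document}
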